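# Local convergence property of modified Levenberg-Marquardt methods at nonisolated solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Levenberg-Marquardt method of Du and Gao damps the $i$th unknown by a multiple $\lambda_iH_i(x)$ of the $i$th residual. We ask whether its exact steps keep the uniform quadratic estimates of the classical method at nonisolated solutions. Let $H$ be $C^2$ near a solution and satisfy a local error bound, with a Jacobian of rank $r\geqslant1$ and nullity $m\geqslant1$. We characterize the Jacobians for which the estimates hold for every such $H$. Fixed parameters require $r\leqslant \mathrm{RH}(m/2)+1$, where RH is the Radon-Hurwitz function. Above this bound, for a generic Jacobian, the step stays bounded away from zero along a ray into the solution. Suitably varying parameters work exactly when no nonzero vectors of the kernel and the range have disjoint supports. Under that condition at an accumulation point, random parameters give convergence of order two almost surely. Finally, for an individual $H$, the estimates hold for all diagonal dampings with entries between $\|H\|^2$ and $\|H\|$ if and only if the column bases of the Jacobian are locally constant along the solution set.

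*Keywords:* modified Levenberg-Marquardt method, local error bound, nonisolated solution, Radon-Hurwitz number, nonlinear complementarity problem

*MSC 2010:* 65H10, 90C30, 90C33

## 1. Introduction

Many problems of optimization and equilibrium are solved through a system

$$H(x)=0, \tag{1.1}$$

where $H\colon\mathbb R^n\to\mathbb R^n$ is locally Lipschitzian. A standard instance is the nonlinear complementarity problem (NCP)

$$x\geqslant0,\quad f(x)\geqslant0,\quad x^\top f(x)=0,$$

which takes the form (1.1) with Fischer's function [9]:

$$H_i(x)=\varphi(x_i,f_i(x)),\qquad \varphi(a,b)=\sqrt{a^2+b^2}-a-b. \tag{1.2}$$

A Levenberg-Marquardt step at $x$ is a solution $d$ of

$$(V^\top V+D)d=-V^\top H(x),\qquad V\in\partial_BH(x), \tag{1.3}$$

where $D$ is a damping matrix. Du and Gao [5], [6] proposed

$$D=\operatorname{diag}(\lambda_iH_i(x)),\qquad \lambda_i\neq0. \tag{1.4}$$

In [6] they study global convergence, allowing parameters of either sign that vary with the iteration. The parameters reported for their computations are fixed.

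A main reason for preferring (1.3) to Newton's equation is its behavior at nonisolated solutions. Under a local error bound, Yamashita and Fukushima [15] proved quadratic convergence for $D=\|H\|^2I$. Fan and Yuan [8] did so for $D=\|H\|^\delta I$, $1\leqslant\delta\leqslant2$; see [10] for later developments. The work closest to ours is that of Boos, Gonçalves and Bazán [4]. They treat $D=\|H\|^2L^\top L$, where $L^\top L$ is constant and possibly singular, under the completeness condition $\|H'(x)v\|^2+\|Lv\|^2\geqslant c\|v\|^2$.

In these results the damping is positive semidefinite and has a single scale. The matrix (1.4) may be indefinite, its kernel moves with $x$, and the ratios of its entries are unbounded. We know of no analysis of it under an error bound. Our question is therefore: *when does the damping (1.4) retain quadratic convergence to nonisolated solutions?*

We assume that $H$ is $C^2$ near a solution $x^\star$ and satisfies a local error bound. For (1.2) with $f\in C^2$, this smoothness holds at strictly complementary solutions. Let $H'(x^\star)$ have rank $r\geqslant1$ and nullity $m\geqslant1$. We call a damping rule *quadratic* if $\|d\|=O(\|H(x)\|)$ and $\|H(x+d)\|=O(\|H(x)\|^2)$ uniformly near $x^\star$. The answers are as follows.

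1. Fixed parameters give a quadratic rule for every $H$ with a given Jacobian if and only if a certain linear family of quadratic forms is nondegenerate. This forces $r=1$ when $m$ is odd, and $r\leqslant2\log_2m+1$ in general (Theorem 3.1).
2. Some rule of the form (1.4) is quadratic for every such $H$ if and only if the supports of nonzero kernel and range vectors always meet (Theorem 3.2). This condition is generic. Under it, arbitrarily small random perturbations of fixed parameters give order two almost surely (Theorem 3.3).
3. The condition in item 2 fails for the NCP if at least two components of $f(x^\star)$ are positive. We therefore also let the diagonal entries vary independently between $\|H\|^2$ and $\|H\|$, and characterize the individual maps for which this rule is quadratic (Theorem 3.4). Under our assumptions they include monotone and linear complementarity problems.

Section 2 collects the tools. Section 3 states the method and proves the theorems. Section 4 gives examples.

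## 2. Preliminaries

Let $S$ be the solution set of (1.1), and put $\eta=\eta(x)=\|H(x)\|$. We write $\mathcal N(A)$ and $\mathcal R(A)$ for the kernel and range of a matrix, and $u\circ v$ for the componentwise product. Our standing assumption is:

**(EB)** $x^\star\in S$, the map $H$ is $C^2$ near $x^\star$, and $\operatorname{dist}(x,S)\leqslant c\,\eta(x)$ near $x^\star$ for some $c$.

Near $x^\star$ we put $V=H'(x)$, $M=V^\top V+D$, and $A_s=H'(s)$ for $s\in S$. The class of maps that satisfy (EB) at $x^\star=0$ with $H'(0)=A$ is denoted by $\mathcal H(A)$. Throughout, $r$ and $m=n-r$ are the rank and nullity of $A=H'(x^\star)$.

**Proposition 2.1** (cf. [2]). *Under* (EB), *near $x^\star$ the set $S$ is a $C^2$ manifold of dimension $m$, with $\operatorname{rank}A_s=r$ and tangent space $\mathcal N(A_s)$ at $s$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $\mathcal R(A)$. Locally, $\{\Pi H=0\}$ is a $C^2$ manifold of dimension $m$ containing $S$. Let $x$ lie on it and let $s\in S$ be nearest to $x$. As $x\to x^\star$,
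$$0=\Pi(H(x)-H(s))=A(x-s)+o(\|x-s\|).$$
Hence $H(x)=o(\|x-s\|)$, and (EB) gives $x=s$. The tangent space at $s$ lies in $\mathcal N(A_s)$, while $\operatorname{rank}A_s\geqslant r$ by continuity. The assertions follow. □

In particular, the positive singular values of $A_s$ are bounded away from zero, and its kernel and range depend continuously on $s$. If $s\in S$ is nearest to $x$, then

$$x-s=O(\eta),\qquad V=A_s+O(\eta),\qquad H(x)=A_s(x-s)+O(\eta^2). \tag{2.1}$$

Thus every limit of $H(x)/\eta(x)$ as $x\to x^\star$, $x\notin S$, is a unit vector of $\mathcal R(A)$.

**Definition 2.1.** A *damping rule* assigns to each $x$ one or more allowed matrices $D$. It is *quadratic at $x^\star$* if there are a neighborhood $U$ of $x^\star$ and a constant $C$ such that, for all $x\in U\setminus S$ and all allowed $D$, the matrix $M$ is nonsingular and

$$\|d\|\leqslant C\eta,\qquad \|H(x+d)\|\leqslant C\eta^2. \tag{2.2}$$

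If $N$ is an odd multiple of $2^{4a+b}$ with $0\leqslant b\leqslant3$, put $\mathrm{RH}(N)=8a+2^b$. Put $\mathrm{RH}(N)=0$ if $N$ is not an integer. Then $\mathrm{RH}(m/2)+1\leqslant2\log_2m+1$.

**Proposition 2.2** (Adams, Lax and Phillips [1]). *A linear space of real symmetric $m\times m$ matrices whose nonzero members are all nonsingular has dimension at most $\mathrm{RH}(m/2)+1$.*

A *basis* of a matrix of rank $r$ is a set of $r$ indices whose columns are linearly independent. A solution of $Au=h$ is *basic* if it is supported in a basis. The next fact goes back to Dikin and underlies the bound of Stewart [12] and Todd [13].

**Proposition 2.3** (see [3]). *Let $h\in\mathcal R(A)$ and let $D$ be diagonal and positive definite. The minimizer of $u^\top Du$ subject to $Au=h$ is a convex combination of basic solutions.*

## 3. Modified Levenberg-Marquardt methods and their local convergence

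We recall Method (I) of [6], with the linear system solved exactly and the damping rule left open. When referring to this method we assume that $\Psi=\frac12\|H\|^2$ is continuously differentiable, as it is for smooth $H$ and for (1.2) with $f\in C^1$.

**Modified Levenberg-Marquardt Method (I)**

*Step 0.* Choose $x_0$, $\varrho>0$, $p>2$ and $\beta\in(0,\frac12)$.

*Step 1.* Stop if $\nabla\Psi(x_k)=0$.

*Step 2.* Choose $V$ and $D$ at $x_k$ and compute $d_k$ from (1.3). If the matrix is singular, or if $\nabla\Psi(x_k)^\top d_k>-\varrho\|d_k\|^p$, use $d_k=-\nabla\Psi(x_k)$ instead.

*Step 3.* Put $x_{k+1}=x_k+t_kd_k$, where $t_k$ is the largest of $1,\frac12,\frac14,\dots$ with $\Psi(x_k+t_kd_k)\leqslant\Psi(x_k)+\beta t_k\nabla\Psi(x_k)^\top d_k$. Return to Step 1.

Statements about rates refer to infinite sequences. Write $\eta_k=\eta(x_k)$. The first lemma is the usual passage from step estimates to convergence, as in [15].

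**Lemma 3.1.** *Assume* (EB). *Fix $C>0$ and $0\leqslant\gamma<\min\{\frac12,1-\frac2p\}$. Call iteration $k$ good if* (1.3) *has a unique solution $d$ and*
$$\|d\|\leqslant C\eta_k^{1-\gamma},\qquad\|H(x_k+d)\|\leqslant C\eta_k^{2-2\gamma}.$$
*Every neighborhood $U$ of $x^\star$ contains an open neighborhood $U_0$ with the following property. If $x_j\in U_0$, then, as long as the iterations $k=j,j+1,\dots$ are good, we have $x_{k+1}=x_k+d\in U$ and $\eta_{k+1}\leqslant\eta_k/2$. If all of them are good, then $x_k\to\bar x\in S$ and*
$$\|x_{k+1}-\bar x\|=O\bigl(\|x_k-\bar x\|^{2(1-\gamma)^2}\bigr).$$

*Proof.* For a good iteration near $x^\star$, Taylor's formula gives $H+Vd=o(\eta)$. Hence
$$\nabla\Psi^\top d=-\eta^2+o(\eta^2),\qquad\|d\|^p=o(\eta^2),\qquad\Psi(x+d)=o(\eta^2).$$
In a small ball around $x^\star$, therefore, $d$ is accepted with unit stepsize and $\eta$ is at least halved. The total length of consecutive good steps from index $k$ on is $O(\eta_k^{1-\gamma})$. By induction, the iterates stay in the ball if $U_0$ is small enough. If all iterations are good, they converge to some $\bar x\in S$, and
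$$\|x_{k+1}-\bar x\|=O(\eta_{k+1}^{1-\gamma})=O\bigl(\eta_k^{2(1-\gamma)^2}\bigr).$$
Finally, $\eta_k=O(\|x_k-\bar x\|)$. □

Taking $\gamma=0$, we see that under a quadratic rule Method (I) converges Q-quadratically as soon as one iterate is close enough to $x^\star$.

For indefinite $D$ the step need not minimize any model. The next two lemmas do not use such a property.

**Lemma 3.2.** *Assume* (EB) *and fix $\Lambda>0$. For $x\notin S$ near $x^\star$, suppose that $\|D\|\leqslant\Lambda\eta$ and $\|M^{-1}\|\leqslant t/\eta$, where $1\leqslant t\leqslant\eta^{-1/2}$. Then, uniformly,*
$$d=O(t\eta),\qquad H(x+d)=O(t^2\eta^2).$$

*Proof.* Let $s\in S$ be nearest to $x$, and put $e=x-s$, $z=d+e$. By (2.1),
$$Mz=V^\top(Ve-H)+De=O(\eta^2).$$
So $z$ and $d$ are $O(t\eta)$, and $V^\top Vz=Mz-Dz=O(t\eta^2)$. By (2.1) again, $A_s^\top A_sz=O(t\eta^2)$. The lower bound on the positive singular values gives $A_sz=O(t\eta^2)$, and then $Vz=O(t\eta^2)$. Thus $H+Vd=(H-Ve)+Vz=O(t\eta^2)$. Taylor's formula completes the proof. □

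**Lemma 3.3.** *Let $H$ be $C^2$ near $x^\star\in S$, let $A=H'(x^\star)$, and let $D$ be given by* (1.4) *with $\lambda$ fixed. Suppose that there are $u,v,b\in\mathbb R^n$ with*

$$Av=0,\qquad\lambda\circ(Au)\circ v=A^\top b,\qquad b^\top Au\neq0. \tag{3.1}$$

*Then there is $c_0>0$ such that, for all small $\tau>0$, the point $x=x^\star+\tau u$ is not in $S$ and every solution of* (1.3) *at $x$ satisfies $\|d\|\geqslant c_0$.*

*Proof.* Projecting $b$ onto $\mathcal R(A)$ preserves (3.1), so let $b\in\mathcal R(A)$. With $h=Au\neq0$ we have $H(x)=\tau h+O(\tau^2)$ and $V=A+O(\tau)$.

Write $Vv=\tau(a+a')$ with $a\in\mathcal R(A)$ and $a'\perp\mathcal R(A)$. Both vectors are bounded as $\tau\to0$. Choose a bounded $y$ with $Ay=-a-b$, and put $q=v+\tau y$. Then
$$Vq=\tau(a'-b)+O(\tau^2),$$
and consequently
$$V^\top Vq=-\tau A^\top b+O(\tau^2),\qquad Dq=\tau A^\top b+O(\tau^2).$$
Hence $Mq=O(\tau^2)$. Since $M$ is symmetric, a solution of (1.3) satisfies
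$$d^\top Mq=-H^\top Vq=\tau^2h^\top b+O(\tau^3).$$
As $h^\top b\neq0$, the norm of $d$ is bounded below. □

For $h\in\mathcal R(A)$ define a symmetric bilinear form on $\mathcal N(A)$ by
$$Q_h(v,v')=\sum_{i=1}^n\lambda_ih_iv_iv_i'.$$
We use two conditions on $A$.

**(C1)** $Q_h$ is nondegenerate for every nonzero $h\in\mathcal R(A)$.

**(C2)** $h\circ v\neq0$ for all nonzero $h\in\mathcal R(A)$ and $v\in\mathcal N(A)$.

Clearly (C1) implies (C2). Suppose that all $r\times r$ minors of $A$ are nonzero. Then a nonzero kernel vector has at least $r+1$ nonzero entries, and a nonzero range vector has at most $r-1$ zero entries. Hence (C2) holds on an open dense subset of the matrices of rank $r$.

**Theorem 3.1.** *Let $r,m\geqslant1$, and consider the rule* (1.4) *with fixed nonzero $\lambda_1,\dots,\lambda_n$.*

(i) *The rule is quadratic at $0$ for every $H\in\mathcal H(A)$ if and only if* (C1) *holds.*

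(ii) *Condition* (C1) *implies*

$$r\leqslant\mathrm{RH}(m/2)+1. \tag{3.2}$$

(iii) *If* (3.2) *fails, the matrices of rank $r$ have an open dense subset $\mathcal G$, depending on $\lambda$, with the following property. For every $A\in\mathcal G$ and every $H\in\mathcal H(A)$, there are $u\neq0$ and $c_0>0$ such that* (1.3) *has no solution with $\|d\|<c_0$ at $x=\tau u$, for all small $\tau>0$.*

*Proof.* (i) Assume (C1). By Lemma 3.2 it suffices to show that the smallest singular value of $M$ is at least a positive constant times $\eta$. Otherwise there are $x_j\to0$, $x_j\notin S$, and unit vectors $z_j$ with $M_jz_j=o(\eta_j)$. We may assume that $z_j\to v$ and $H(x_j)/\eta_j\to h$. Then $h$ is a unit vector of $\mathcal R(A)$. Also $A^\top Av=0$, so $v\in\mathcal N(A)$ and $V_jz_j\to0$.

Let $s_j\in S$ be nearest to $x_j$. Given $v'\in\mathcal N(A)$, choose $v_j'\in\mathcal N(A_{s_j})$ with $v'_j\to v'$. By (2.1), $V_jv_j'=O(\eta_j)$. Therefore
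$$0=\lim_j\frac{(v_j')^\top M_jz_j}{\eta_j}
=\lim_j\frac{(V_jv_j')^\top V_jz_j+(v_j')^\top D_jz_j}{\eta_j}=Q_h(v,v').$$
This holds for every $v'$, which contradicts (C1).

Conversely, suppose that (C1) fails. Then there are $h=Au\neq0$ and a unit vector $v\in\mathcal N(A)$ with $\lambda\circ h\circ v\perp\mathcal N(A)$. Write $\lambda\circ h\circ v=A^\top b$ with $b\in\mathcal R(A)$. There are three cases.

If $b=0$, then (C2) fails. Theorem 3.2 (ii), proved independently below, supplies the required map.

If $b^\top h\neq0$, Lemma 3.3 applies to $H(x)=Ax$.

If $b\neq0$ and $b^\top h=0$, put
$$A_\varepsilon=(I+\varepsilon bh^\top)A,\qquad b_\varepsilon=(I-\varepsilon hb^\top)b.$$
Since $(bh^\top)^2=0$ and $b\in\mathcal R(A)$, the matrix $A_\varepsilon$ has the same kernel and range as $A$. Moreover,
$$A_\varepsilon^\top b_\varepsilon=A^\top b=\lambda\circ h\circ v,\qquad b_\varepsilon^\top h=-\varepsilon\|b\|^2\|h\|^2.$$
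So (3.1) is solvable for $A_\varepsilon$ whenever $\varepsilon\neq0$. The map $H(x)=(I+(v^\top x)bh^\top)Ax$ belongs to $\mathcal H(A)$, and its Jacobian at the solution $\varepsilon v$ is $A_\varepsilon$. By Lemma 3.3 applied at these solutions, (2.2) fails in every neighborhood of $0$.

(ii) Under (C1) the linear map $h\mapsto Q_h$ is injective. Proposition 2.2 applies to its image.

(iii) Let $\mathcal B$ be the set of matrices of rank $r$ for which (3.1) is solvable. Let $A$ satisfy (C2). By (ii) it violates (C1), and the case $b=0$ above cannot occur. Hence either $A\in\mathcal B$, or $A_\varepsilon\in\mathcal B$ for all $\varepsilon\neq0$. Thus $\mathcal B$ is dense.

By the Tarski-Seidenberg theorem, $\mathcal B$ is semialgebraic. Its complement in the manifold of matrices of rank $r$ is then semialgebraic with empty interior, hence nowhere dense. Take for $\mathcal G$ the interior of $\mathcal B$ and apply Lemma 3.3. □

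**Remark 3.1.** The steps in (iii) are rejected in Step 2 for small $\tau$, because $|\nabla\Psi^\top d|=O(\tau\|d\|)$ and $\|d\|\geqslant c_0$. Continuous parameters $\lambda(x)$ with $\lambda(0)=\lambda$ do not give a quadratic rule on $\mathcal G$ either. Indeed, the proof of Lemma 3.3 then yields $Mq=o(\tau)$, so that $\|d\|/\eta\to\infty$.

We next let the parameters vary freely. Condition (C2) takes the place of the completeness condition of [4], through the following lemma.

**Lemma 3.4.** *Under* (EB) *and* (C2) *there is $\theta>0$ with the following property. If $x\notin S$ is near $x^\star$, $\|z\|=1$ and $\|Vz\|\leqslant\theta$, then some index $i$ satisfies $|H_i(x)|\geqslant\theta\eta$ and $|z_i|\geqslant\theta$.*

*Proof.* Otherwise take counterexamples $x_j\to x^\star$, $z_j$ for $\theta=1/j$. Along a subsequence, $H(x_j)/\eta_j$ and $z_j$ converge to unit vectors $h\in\mathcal R(A)$ and $v\in\mathcal N(A)$ with $h\circ v=0$. □

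**Theorem 3.2.** *Let $r,m\geqslant1$.*

(i) *If* (C2) *holds and $\sigma_1,\dots,\sigma_n>0$, then the rule $D=\operatorname{diag}(\sigma_i|H_i(x)|)$, which is* (1.4) *with $\lambda_i=\pm\sigma_i$, is quadratic at $0$ for every $H\in\mathcal H(A)$.*

(ii) *If* (C2) *fails, there is a $C^\infty$ map $H\in\mathcal H(A)$ for which no rule of the form* (1.4) *is quadratic at $0$. More precisely, there are $v\neq0$ and starting points $x_0\notin S$ arbitrarily near $0$ such that $d=v$ solves* (1.3) *at every point $x_0+kv$, $k\geqslant0$, for every choice of the parameters.*

*Proof.* (i) By Lemma 3.4, every unit vector $z$ satisfies
$$z^\top Mz\geqslant\min\{\theta^2,\ \theta^3\eta\min_i\sigma_i\}.$$
Apply Lemma 3.2 with a constant $t$.

(ii) Let $h=Au\neq0$ and $0\neq v\in\mathcal N(A)$ satisfy $h\circ v=0$. Choose a basis $v_1=v,v_2,\dots,v_m$ of $\mathcal N(A)$ and complete it by $u_1=u,u_2,\dots,u_r$ to a basis of $\mathbb R^n$. Let $c_1,\dots,c_m$ be a basis of $\mathcal R(A)^\perp$. For $x=\sum_iz_iv_i+\sum_jy_ju_j$ define
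$$H(x)=e^{-z_1}\Bigl(Ax+e^{-1/y_1^2}\Bigl[\sin(\pi/y_1)\,c_1+\sum_{i=2}^mz_ic_i\Bigr]\Bigr),$$
where the second term is zero for $y_1=0$. This map is $C^\infty$, vanishes on $\mathcal N(A)$, and satisfies $H'(0)=A$ and $\|H(x)\|\geqslant e^{-z_1}\|Ax\|$. Hence $H\in\mathcal H(A)$.

At $x=u/l+kv$, with $l$ a positive integer, we have $H(x)=e^{-k}h/l$ and $Vv=-H(x)$. Also $Dv=0$ for every $\lambda$, because $h\circ v=0$. Therefore $Mv=-V^\top H(x)$. Take $x_0=u/l$. □

The solution $d=v$ in this construction is usually the only one. At the points considered, the vectors $Vv_1$, $Vu_1$, $Vu_j$ and $Vv_i$ $(i,j\geqslant2)$ are nonzero multiples of $h$, $h+\alpha c_1$, $Au_j$ and $c_i$, with $\alpha\neq0$. So $V$ is nonsingular. Hence $M$ is nonsingular whenever $D$ is positive semidefinite, and also for almost every $\lambda$.

The next theorem shows that the obstruction (3.2) can be removed without making $D$ semidefinite. Its main estimate is Wegner's spectral averaging argument [14]. Elgart and Klein [7] use this argument when, as here, only some of the diagonal entries are effectively random.

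**Theorem 3.3.** *In Method* (I) *use* (1.4) *with parameters $\lambda_i^{(k)}$ that are independent random variables, with values in $[-\Lambda,\Lambda]$ and densities bounded by $\kappa$. Let $V$ be selected as a measurable function of $x_k$. Then the following holds with probability one. If $\{x_k\}$ has an accumulation point $x^\star$ at which* (EB) *and* (C2) *hold, then $x_k\to x^\star$ and*
$$\|x_{k+1}-x^\star\|=O(\|x_k-x^\star\|^q)\quad\text{for every }q<2.$$

*Proof.* Fix a point $x^\star$ satisfying (EB) and (C2), and a small neighborhood $U$ of it. Let $x\in U\setminus S$, $t\geqslant1$, and $\varepsilon=\eta/t$. Put
$$\mathcal I=\{i:|H_i(x)|\geqslant\theta\eta\},\qquad g_i=\operatorname{Im}\,[(M-\mathrm i\varepsilon I)^{-1}]_{ii}>0.$$

Suppose that $M$ has an eigenvalue $\nu\in[-\varepsilon,\varepsilon]$ with unit eigenvector $z$. Then $\|Vz\|^2\leqslant(1+\Lambda)\eta\leqslant\theta^2$. By Lemma 3.4 and the spectral theorem, some $i\in\mathcal I$ satisfies
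$$g_i\geqslant\frac{\varepsilon z_i^2}{\nu^2+\varepsilon^2}\geqslant\frac{\theta^2}{2\varepsilon}.$$

On the other hand, the Schur complement formula gives $g_i=\operatorname{Im}(\lambda_iH_i-\zeta)^{-1}$, where $\zeta$ does not depend on $\lambda_i$ and $\operatorname{Im}\zeta>0$. Since $\int_{\mathbb R}\operatorname{Im}(y-\zeta)^{-1}\,dy=\pi$, integration in $\lambda_i$ yields $\mathbb E\,g_i\leqslant\pi\kappa/(\theta\eta)$ for $i\in\mathcal I$. By Markov's inequality,

$$\mathbb P\bigl(M\text{ has an eigenvalue in }[-\eta/t,\eta/t]\bigr)\leqslant\frac{2\pi n\kappa}{\theta^3t}. \tag{3.3}$$

Fix $\gamma>0$ as in Lemma 3.1 and take $t=\eta^{-\gamma}$. By (3.3) and Lemma 3.2, there are $C,C_1$ such that, conditionally on the past, an iteration at $x_k\in U$ fails to be good with probability at most $C_1\eta_k^\gamma$.

Take $U_0$ from Lemma 3.1. For $\delta>0$ let $j$ be the first index with $x_j\in U_0$ and $\eta_j\leqslant\delta$. Summing over the first bad iteration, the probability that $j$ is finite and some iteration from $j$ on is not good is at most
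$$\sum_{l\geqslant0}C_1(2^{-l}\delta)^\gamma=O(\delta^\gamma).$$
If the sequence has an accumulation point in $U_0\cap S$, then $j$ is finite for every $\delta$. Letting $\delta\to0$, we find that on this event the sequence converges almost surely, with the exponent $2(1-\gamma)^2$ of Lemma 3.1.

Countably many sets $U_0$ cover all points satisfying (EB) and (C2). Letting $\gamma\to0$ along a sequence finishes the proof. □

For instance, $\lambda_i^{(k)}$ may be uniform on an arbitrarily short interval around a prescribed value.

**Remark 3.2.** Let $H$ be given by (1.2), let $x^\star$ be a strictly complementary solution, and put $Z=\{i:f_i(x^\star)>0\}$. If $m\geqslant1$ and $|Z|\geqslant2$, then (C2) fails. Indeed, row $i\in Z$ of $A$ is $-e_i^\top$, so all kernel vectors vanish on $Z$. Some nonzero $v\in\mathcal N(A)$ vanishes at $m-1$ further indices, and so has at most $r-|Z|+1\leqslant r-1$ nonzero entries. Some nonzero $h\in\mathcal R(A)$ vanishes at all of these.

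This leads us to bound the diagonal entries from below. We do so only at the level $\eta^2$, so that their ratios remain unbounded. Fix $\alpha,\Lambda>0$ and allow every diagonal $D$ with

$$\alpha\eta^2\leqslant D_{ii}\leqslant\Lambda\eta,\qquad i=1,\dots,n. \tag{3.4}$$

With $\alpha=\Lambda=1$ and $\eta\leqslant1$, an example is

$$D=\operatorname{diag}\bigl(\max\{|H_i(x)|,\eta^2\}\bigr). \tag{3.5}$$

**Lemma 3.5.** *Assume* (EB). *Let $x$ and $s\in S$ be near $x^\star$, let $\tau>0$, and let $D$ be diagonal with all $D_{ii}\geqslant\mu\geqslant\tau^2/C$. Suppose that $\|x-s\|\leqslant C\tau$ and that $d_0,w$ satisfy*
$$Dd_0=A_s^\top w,\qquad\|w\|\leqslant C\tau^2,\qquad\|H+Vd_0\|\leqslant C\tau^2.$$
*Then $H+Vd=O(\tau^2)$ and $d-d_0=O(\tau^2/\sqrt\mu)$, with constants depending only on $C$ and $H$.*

*Proof.* For $z=d-d_0$ we have
$$Mz=-V^\top(H+Vd_0+w)+(V-A_s)^\top w.$$
Put $E^2=\|Vz\|^2+\mu\|z\|^2$. Then
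$$E^2\leqslant z^\top Mz\leqslant O(\tau^2)\|Vz\|+O(\tau^3)\|z\|\leqslant O(\tau^2)E.$$
Hence $E=O(\tau^2)$, which gives both assertions. □

**Theorem 3.4.** *Under* (EB) *the following statements are equivalent.*

(a) *The rule* (3.4) *is quadratic at $x^\star$.*

(b) *There is $C$ such that $\|H(x+d)\|\leqslant C\eta^2$ for all $x\notin S$ near $x^\star$ and all $D$ satisfying* (3.4).

(c) *The matrices $A_s$ have the same bases for all $s\in S$ near $x^\star$.*

*Proof.* That (a) implies (b) is trivial.

Assume (c). Each basis of $A_s$ is a basis of $A$, so the corresponding columns of $A_s$ are uniformly independent near $x^\star$. Let $s\in S$ be nearest to $x$, and let $d_0$ minimize $u^\top Du$ subject to $A_su=-A_s(x-s)$. By Proposition 2.3, $d_0=O(\eta)$ uniformly in $D$. The optimality condition gives $Dd_0=A_s^\top w$ for some $w=O(\|Dd_0\|)=O(\eta^2)$. By (2.1), $H+Vd_0=O(\eta^2)$. Lemma 3.5 with $\tau=\eta$ and $\mu=\alpha\eta^2$ yields $d=O(\eta)$ and $H+Vd=O(\eta^2)$. This proves (a).

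Now assume (b). For $s\in S$ near $x^\star$, let $\Pi_s$ be the orthogonal projector onto $\mathcal R(A_s)$, and put
$$T_s(u,u')=\Pi_sH''(s)[u,u'].$$
We shall show that, with $C_2$ independent of $s$,

$$\|T_s(v,y)\|\leqslant C_2\|v\|\,\|A_sy\| \tag{3.6}$$

for all $v\in\mathbb R^n$ and all $y$ supported in a basis of $A_s$.

First fix $s$ and $0\neq g\in\mathcal R(A_s^\top)$. Let $u$ satisfy $\operatorname{sign}u_i=\operatorname{sign}g_i$ for all $i$. Then $\Omega u=g$ for some positive definite diagonal $\Omega$. Also $A_su\neq0$, because $u^\top g>0$. Take
$$x=s-\tau u,\qquad D=\tau^{3/2}\Omega,\qquad d_0=\tau u,$$
and let $\tau\downarrow0$. We have $\eta=\tau\|A_su\|+O(\tau^2)$, so (3.4) holds for small $\tau$. Moreover $Dd_0=\tau^{5/2}g$ and $H+Vd_0=O(\tau^2)$. By Lemma 3.5,
$$d=\tau u+O(\tau^{5/4}),\qquad H+Vd=O(\tau^2).$$
Equation (1.3) reads $V^\top(H+Vd)=-Dd$. Hence $A_s^\top(H+Vd)=O(\tau^{5/2})$, and so $\Pi_s(H+Vd)=o(\tau^2)$. By Taylor's formula,
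$$\Pi_sH(x+d)=\tfrac12\tau^2T_s(u,u)+o(\tau^2).$$
The error terms depend on $s$, $g$ and $u$, but they disappear on dividing by $\tau^2$ and passing to the limit. Thus (b) gives

$$\|T_s(u,u)\|\leqslant2C\|A_su\|^2. \tag{3.7}$$

By continuity, (3.7) holds on the closure $K_g$ of the set of such $u$, which is a convex cone. If $u,u'\in K_g$ have nonzero images under $A_s$, normalize these images to unit length and apply (3.7) to $u$, $u'$ and $u+u'$. This gives

$$\|T_s(u,u')\|\leqslant6C\|A_su\|\,\|A_su'\|. \tag{3.8}$$

Next let $y\neq0$ be supported in a basis of $A_s$, and suppose that $A_se_j\neq0$. The vectors $g\in\mathcal R(A_s^\top)$ with $g_iy_i>0$ on the support of $y$ form a relatively open set. It is nonempty because the columns on that support are independent. Hence it contains a vector with $g_j\neq0$. Both $y$ and $(\operatorname{sign}g_j)e_j$ then lie in $K_g$, and (3.8) gives (3.6) for $v=e_j$.

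It remains to treat zero columns. Let $S_0$ consist of the points of $S$ near which the set of zero columns of $A_s$ is constant on $S$. A nonzero column stays nonzero nearby, so $S_0$ is dense in $S$ near $x^\star$. If $s\in S_0$ and $A_se_j=0$, differentiation along $S$ shows that $T_s(e_j,\cdot)$ vanishes on $\mathcal N(A_s)$. Therefore, uniformly,
$$\|T_s(e_j,y)\|=O\bigl(\operatorname{dist}(y,\mathcal N(A_s))\bigr)=O(\|A_sy\|).$$
By linearity in $v$, (3.6) holds on $S_0$. It extends to all $s$ near $x^\star$ by continuity, because a basis at $s$ is also a basis at nearby points of $S$.

Finally, let $B$ be a basis of $A_s$. By Proposition 2.1 there is a $C^1$ path $s(t)$, $0\leqslant t\leqslant1$, from $s$ to $x^\star$ in the part of $S$ where (3.6) holds. Let $L$ be its length, and let $y$ be supported in $B$. As long as $B$ remains a basis,
$$\frac{d}{dt}\|A_{s(t)}y\|^2=2(A_{s(t)}y)^\top T_{s(t)}(\dot s,y)\geqslant-2C_2\|\dot s\|\,\|A_{s(t)}y\|^2.$$
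Hence $\|A_{s(t)}y\|\geqslant e^{-C_2L}\|A_sy\|$ for all such $y$. There is therefore no first time at which the columns in $B$ become dependent, and $B$ is a basis of $A$. Conversely, every basis of $A$ is a basis of $A_s$ for $s$ near $x^\star$. This proves (c). □

Condition (c) holds at a point of $S$ where the number of bases is locally maximal. It therefore holds on an open dense subset of $S$ near $x^\star$. For algebraic $S$, the exceptional points correspond to the non-matroidal locus of Rosen [11].

**Corollary 3.1.** *Let $H$ be given by* (1.2) *and let $x^\star$ be a strictly complementary solution. Suppose that $f$ is affine, or that $f$ is $C^2$ and monotone and the error bound holds at $x^\star$. Then the rules* (3.4) *and* (3.5) *are quadratic at $x^\star$.*

*Proof.* If $f$ is affine, then near $x^\star$ the set $S$ is given by the linear equations $x_i=0$ for $i\in Z$ and $f_i(x)=0$ for $i\notin Z$. The residuals of these equations are comparable to the $|H_i(x)|$, so (EB) holds.

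If $f$ is monotone, $S$ is convex. Being a manifold near $x^\star$, it coincides there with its affine hull.

In both cases $\mathcal N(A_s)$ is constant by Proposition 2.1. The kernel determines the bases, so (c) holds. □

**Remark 3.3.** The step estimates carry over to the systems of maximum functions in [6], under a hypothesis on the pieces. Suppose that each smooth selection $G$ active at $x^\star$ satisfies (EB) for its own zero set, and that this set lies in $S$ near $x^\star$. Take $V=G'(x)$ for a selection with $G(x)=H(x)$. Near $x^\star$,
$$\|H(y)\|=O(\operatorname{dist}(y,S))=O(\|G(y)\|).$$
Hence any of the above rules that is quadratic for every such $G$ gives (2.2) for $H$.

## 4. Examples

**Example 4.1.** Let $n\geqslant2$, let $P=I-\mathbf 1\mathbf 1^\top/n$, and consider the linear system $H(x)=\frac12Px$ with all $\lambda_i=\lambda\neq0$. Then
$$M=\tfrac14P+\lambda\operatorname{diag}(H_i),\qquad V^\top H=\tfrac12H.$$
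For small $H\neq0$ the matrix $M$ is positive definite on $\mathbf 1^\perp$, while $\mathbf 1^\top M\mathbf 1=0$ and $M\mathbf 1=\lambda H\neq0$. Its Schur complement is therefore negative, and $M$ is nonsingular. The solution of (1.3) is
$$d=-\frac1{2\lambda}\mathbf 1,$$
which leaves the residual unchanged. Method (I) rejects this step every time and accepts the unit gradient step. From every starting point near $S$ but outside it, the method converges linearly with ratio exactly $3/4$.

**Example 4.2.** Consider the linear complementarity problem with $f(x)=(0,x_1)^\top$, near the strictly complementary solution $(1,0)^\top$. Here
$$H_1=0,\qquad H_2=\sqrt{x_1^2+x_2^2}-x_1-x_2.$$
For $x_2\neq0$ and any parameters in (1.4), $\det M=\lambda_2H_2(\partial_1H_2)^2\neq0$. The step is
$$d=\bigl(-H_2/\partial_1H_2,\ 0\bigr)^\top,\qquad d_1\sim-\frac{2x_1^2}{x_2}\quad(x_2\to0).$$
It tends to infinity along every approach to the solution from outside $S$. By Corollary 3.1, the rule (3.5) is quadratic for this problem.

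**Example 4.3.** Let $H(x)=(0,\ x_2-x_1^2)^\top$. Then (EB) holds at $0$, but (c) fails, since the first column of $A_s$ vanishes only at $s=0$. At $x=(t,0)^\top$ the rule (3.5) gives $D=\operatorname{diag}(t^4,t^2)$ and
$$d=\frac{(-2t,\ t^2)^\top}{5+t^2},\qquad\frac{\|H(x+d)\|}{\|H(x)\|}\to\frac4{25}\quad(t\to0).$$

**Example 4.4.** We show that (C1) can hold with equality in (3.2) whenever $4\nmid m$, and also for $m=4$. Any two subspaces of $\mathbb R^{m+r}$ of dimensions $m$ and $r$ are the kernel and range of some matrix. After rescaling the range, we may take all $\lambda_i=1$.

For $r=1$, let the range be spanned by $\mathbf 1$. Then each $Q_h$ with $h\neq0$ is definite.

For $r=2$ and $m$ even, choose distinct reals $t_0,\dots,t_m$. Put $w_i=\prod_{j\neq i}(t_i-t_j)^{-1}$ and $q(t)=1+t^m$. Let the kernel and range consist of the vectors
$$\bigl(v(t_0),\dots,v(t_m),0\bigr)\quad\text{and}\quad\Bigl(\frac{w_0\ell(t_0)}{q(t_0)},\dots,\frac{w_m\ell(t_m)}{q(t_m)},0\Bigr),$$
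where $v$ and $\ell$ are polynomials with $\deg v<m$ and $\deg\ell\leqslant1$. In the first $m+1$ coordinates, $w$ spans the orthogonal complement of the kernel. So if $v$ lies in the radical of the form belonging to $\ell\neq0$, then $\ell v=cq$ at all $t_i$ for some constant $c$, and hence identically. Since $q$ has degree $m$ and no real root, $c=0$ and $v=0$.

For $r=3$ and $m=4$, put $\omega=e^{2\pi\mathrm i/3}$. With $a,b,t\in\mathbb R$, $z,y\in\mathbb C$ and $j=0,1,2$, let the kernel and range consist of the vectors
$$v=\bigl((a+\operatorname{Re}\omega^jz)_j,\ (b+\operatorname{Re}\mathrm i\omega^jz)_j,\ a\bigr),$$
$$h=\bigl((2t+\operatorname{Re}\bar\omega^jy)_j,\ (-t+\operatorname{Re}\bar\omega^jy)_j,\ -9t\bigr).$$
Summation over $j$ gives
$$Q_h(v,v)=\tfrac32t\bigl(|z|^2-2a^2-2b^2\bigr)+3\operatorname{Re}\bigl(yz(a+\mathrm ib)\bigr).$$
If $t\neq0$, this form is positive definite on one plane and negative definite on a complementary plane. If $t=0$ and $y\neq0$, it is a nondegenerate pairing of these planes. In both cases it is nondegenerate.

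## Conclusion

For scalar damping, a local error bound suffices for quadratic convergence at a smooth nonisolated solution. For the damping of Du and Gao it does not. The exact conditions on the Jacobian are (C1) for fixed parameters and (C2) for varying ones. The first can hold only under a Radon-Hurwitz bound on the rank. The second is generic, but fails for most nonisolated strictly complementary solutions of the NCP (Remark 3.2). Taking absolute values and imposing the lower bound $\|H\|^2$ restores quadratic convergence wherever the column bases are locally constant along the solution set.

Two questions remain open. We have not decided whether (3.2) is attained for $m=8,12,\dots$. Also, Theorem 3.1 (iii) gives bad points arbitrarily near the solution, but does not estimate the measure of the starting points from which fixed parameters lose fast convergence.
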